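\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\ff}{\mathbb{F}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ing}{Ing}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\leak}{leak}

\title{Round Hierarchy for Data Dissemination\\ in Fully Connected Wireless Networks}
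\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the number of transmissions in the data dissemination problem depends on the number of rounds. The network is fully connected, the packets are independent, and each node holds and requests arbitrary sets of uncoded packets. In such a network, linear protocols gain nothing from additional rounds. We prove that for general protocols no fixed number of rounds is optimal, even up to a constant factor. For all $r$ and $K$, we construct an instance that is solved without error by $\tau$ transmissions in $r+1$ rounds, while every $r$-round protocol needs at least $K\tau$ transmissions. The lower bound covers nonlinear protocols with prescribed message lengths, any packet size, and error probability up to $1/4$ at each node. The instances are very large in terms of $r$ and $K$.
\end{abstract}

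\section{Introduction}

In the \emph{data dissemination problem} of Kubjas and Skachek~\cite{KS}, each node of a wireless network holds some packets and requests others. The nodes broadcast in rounds, and the total number of transmissions is to be minimized. The problem includes index coding~\cite{BK,BBJK} and cooperative data exchange~\cite{ESS}. In~\cite{KS}, the best linear one-round protocol was described by a rank minimization, and an upper bound was given for several rounds.

Additional rounds can serve two purposes. They let packets travel over several hops, and they let a node adapt its encoding to what it has heard. A fully connected network isolates the second purpose, since one round is always feasible there.

The known results for fully connected networks leave little room for adaptation. If every node requests all packets and the field is large enough, one round is optimal, as shown by Courtade and Wesel~\cite[Theorem~2]{CW}. The one-round problem with arbitrary requests is called \emph{embedded index coding}~\cite{PW,Haviv}. Porter and Wootters proved that its linear optimum is at most twice the linear optimum of a server that holds all the packets~\cite[Theorem~4]{PW}. Moreover, every linear protocol can be compressed into one round at no cost (Proposition~\ref{prop:linear}). Nonlinear index codes can be much shorter than linear ones~\cite{LS,BKL}, but those results concern a single server, for which rounds play no role.

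Rounds are known to matter when the parties compute a function~\cite{NW,MI1} or reproduce a source with distortion~\cite{MI2}. There, the need for interaction can be built into the function or the distortion measure. In data dissemination the nodes only copy independent packets, and an instance consists of nothing but the sets held and requested.

The next example shows where interaction can enter.

\begin{example}
\label{ex:intro}
For $i=1,2,3$, let node $i$ hold a packet $y_i$ and the packets $x_j$, $j\ne i$. Suppose that another node broadcasts $x_1+x_2+x_3$. Node $i$ then learns $x_i$, and in the next round it can broadcast $g(x_i+y_i)$ for any map $g$. If $g$ is linear, node $i$ need not wait. It sends $g(y_i-\sum_{j\ne i}x_j)$ at once, and the listeners add $g(x_1+x_2+x_3)$. This shortcut is not available for a general $g$.
\end{example}

The example alone proves no separation, because a protocol is not obliged to compute $g$. We construct networks in which the waiting cannot be avoided, and obtain the following results. For every $r$, round $r+1$ can reduce the number of transmissions by an arbitrarily large factor (Theorem~\ref{thm:main}). A single instance can exhibit such a drop at each of the rounds $2,\ldots,r+1$ (Corollary~\ref{cor:all}). Since a server can simulate any protocol, the theorem of Porter and Wootters has no analogue for general codes, with any constant and any fixed number of rounds. We know of no earlier separation between $r$ and $r+1$ rounds in this model for $r\ge2$.

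The proof is an induction on $r$. We start from a nonlinear index code that is much shorter than the Ingleton inequality~\cite{Ingleton} would allow. Many nodes have to apply this code to the same data, but each of them receives a part of that data through an instance that itself needs many rounds. We show that the messages sent before this part arrives define a polymatroid that nearly satisfies the Ingleton inequality. These messages are therefore almost useless.

Several ingredients come from earlier work. Entropy functions were turned into network problems in~\cite{CG}. The Ingleton-violating distribution that we use appears in~\cite{MS}, and the amplification by lexicographic products is due to Blasiak, Kleinberg and Lubetzky~\cite{BKL}. The last step in the proof of Lemma~\ref{lem:block} adapts the derivations of the Ingleton inequality from common information~\cite{HRSV} and from a tensor product with the three-point line~\cite{Berczi}. We were also guided by the principle, known in streaming~\cite{LNW}, that a summary which can be updated piece by piece is essentially linear. All the statements that we need are proved below.

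\section{Notation}

We write $[n]=\{1,\ldots,n\}$ and $x_S=(x_j)_{j\in S}$. Entropy and mutual information are denoted by $\sH$ and $\sI$. A \emph{list} is a finite nonempty sequence, and averages over a list count repetitions.

For a set function $f$, put $f(X\mid Y)=f(X\cup Y)-f(Y)$. A \emph{polymatroid} is a nondecreasing submodular function that vanishes on $\varnothing$. Writing unions as products, define
\begin{align*}
\Ing_f(A,A';C,C')={}&f(AA')+f(AC)+f(A'C)+f(AC')+f(A'C')\\
&-f(A)-f(A')-f(CC')-f(AA'C)-f(AA'C').
\end{align*}
The Ingleton inequality is $\Ing_f\ge0$. Three applications of submodularity show that every polymatroid satisfies
\begin{equation}
\Ing_f(A,A';C,C')\ \ge\ f(A\mid A')-f(A).
\label{eq:weak}
\end{equation}

Let $x$ have independent coordinates, and let $W$ be any random variable. We use two standard consequences of the chain rule.
\begin{itemize}
\item For disjoint $S$ and $T$, the quantity $\sI(x_S;W\mid x_T)$ is nondecreasing in $T$, and it is superadditive over disjoint sets $S$.
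\item The function $\langle W;X\rangle=\sI(x_X;W\mid x_{\overline X})$, where $\overline X$ is the complement of $X$, is a polymatroid in $X$. For $S$ disjoint from $X$,
\begin{equation}
\langle W;X\cup S\rangle-\langle W;X\rangle=\sI(x_S;W\mid x_{\overline{X\cup S}}).
\label{eq:marginal}
\end{equation}
\end{itemize}

\section{Problem setup}

An \emph{instance} consists of finitely many packets $x_j$ and finitely many nodes. Node $\ell$ holds the packets indexed by $\cP_\ell$, and requests those indexed by a disjoint set $\cT_\ell$. We use the model of~\cite{KS} on the complete graph, without the restriction to linear coding.
\begin{itemize}
\item In each round, each node broadcasts one message from a finite alphabet fixed in advance. An alphabet of size one means silence.
\item The message is a function of the packets held by the node and of the messages of earlier rounds.
\item Every node hears every message. At the end, it estimates its requested packets from the packets it holds and the \emph{transcript} $\Pi$ of all messages.
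\end{itemize}
The \emph{length} of a message is the logarithm of its alphabet size, and the \emph{cost} of a protocol is the sum of all lengths. When the packets are independent and uniform on an alphabet $\Sigma$, the \emph{number of transmissions} is the cost divided by $\log|\Sigma|$. A protocol \emph{solves} the instance if all estimates are always correct. Let $\tau_r$ be the infimum of the number of transmissions, over all $\Sigma$ and all $r$-round protocols that solve the instance.

\begin{proposition}
\label{prop:linear}
If a linear protocol solves an instance, then so does a linear one-round protocol of the same cost.
\end{proposition}
\begin{proof}
Each message is a linear function of the packets of its sender plus a linear function of earlier messages. Send only the first terms, all in one round. Every node can then compute the original messages in order.
\end{proof}

The following theorem is our main result.

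\begin{theorem}
\label{thm:main}
For all integers $r,K\ge1$ there exist an instance and an integer $\tau\ge1$ with the following properties.
\begin{enumerate}
\item For one-bit packets, an $(r+1)$-round protocol solves the instance with at most $\tau$ transmissions.
\item For every $\Sigma$ with $|\Sigma|\ge2$, every $r$-round protocol in which each node errs with probability at most $1/4$ uses at least $K\tau$ transmissions.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:all}
For all $r,K\ge1$ there is an instance with $\tau_j\ge K\tau_{j+1}>0$ for all $j\in[r]$.
\end{corollary}

The corollary is derived in the appendix. To prove the theorem by induction, we need a stronger form of the lower bound. Call a protocol \emph{relaxed} if the messages of a node may also depend on the packets that it requests, and no decoding is required.

\begin{definition}
\label{def:hard}
Consider an instance together with a list of nodes, each of which requests one packet. It is \emph{$(r,\kappa)$-hard} if the following holds for independent packets with arbitrary finite distributions. For every relaxed $r$-round protocol of cost $\Lambda$, the average over the list of
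$\sI(x_{\cT_\ell};\Pi\mid x_{\cP_\ell})$ is at most $\kappa\Lambda$.
\end{definition}

From now on, $\ff=\ff_{2^t}$ is the fixed field given by Lemma~\ref{lem:code} below.

\begin{theorem}
\label{thm:step}
For every $\eta>0$ there is $\eta'>0$ such that the following holds for all $r\ge0$. Suppose that an $(r,\kappa)$-hard instance is solved over $\ff$ in $r+1$ rounds with at most $\tau$ transmissions, where $\tau$ is a positive integer and $\kappa\tau\le\eta'$. Then some $(r+1,\kappa')$-hard instance is solved over $\ff$ in $r+2$ rounds with at most $\tau'$ transmissions, where $\tau'$ is a positive integer and $\kappa'\tau'\le\eta$.
\end{theorem}

Sections~\ref{sec:code}--\ref{sec:step} prove Theorem~\ref{thm:step}. It implies the main result as follows.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take one packet, one node that holds it, and one node that requests it. This instance is $(0,0)$-hard, and it is solved by one transmission. Induction on $r$ now gives, for every $r$ and every $\eta>0$, an $(r,\kappa)$-hard instance that is solved over $\ff$ in $r+1$ rounds with at most $\tau$ transmissions, where $\kappa\tau\le\eta$. Take $\eta=1/(6K)$.

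By Fano's inequality, a listed node with error probability at most $1/4$ obtains information at least $\frac16\log|\Sigma|$. Hence an $r$-round protocol has cost at least $K\tau\log|\Sigma|$.

Finally, replace each packet by $t$ packets, held and requested by the same nodes. The protocol over $\ff$ becomes a binary protocol with at most $t\tau$ transmissions. A protocol over $\Sigma$ for the new instance is a protocol over $\Sigma^t$ for the old one, so the lower bound becomes $Kt\tau$.
\end{proof}

\section{Index codes that beat the Ingleton bound}
\label{sec:code}

We describe an index coding receiver on a set $V$ by a pair $(v,I)$, where $v\in V$ and $I\subseteq V\setminus\{v\}$. The receiver wants coordinate $v$ and knows the coordinates outside $I\cup\{v\}$.

\begin{lemma}
\label{lem:code}
There is a field $\ff=\ff_{2^t}$ such that, for every $k\ge1$, there exist a finite set $V$, a list $\cL$ of receivers on $V$, and a map $g:\ff^V\to\ff^b$ with $b=517^k$, with the following properties.
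\begin{enumerate}
\item For each $(v,I)$ in $\cL$, the symbol $y_v$ is determined by $g(y)$ and $y_{V\setminus(I\cup\{v\})}$.
\item Let $\zeta\ge0$, and let $\rho$ be a polymatroid on $V$ with $\Ing_\rho\ge-\zeta$ for all quadruples of subsets. Then the average of $\rho(\{v\}\mid I)$ over $\cL$ is at most $518^{-k}\rho(V)+k\zeta$.
\end{enumerate}
\end{lemma}

See the appendix for the proof. Only the inequality $517<518$ matters, and the constants were not optimized.

\section{A bound for local observations}
\label{sec:block}

This section does not involve protocols. We consider a block of independent variables and several observers, each of which sees a part of the block. We bound what two of the observers reveal about a randomly chosen variable.

\subsection{Structure of a block}

Fix $k$, the corresponding $V,\cL,g,b$, and $\eps\in(0,1)$. Put
\[
L=\lceil17/\eps\rceil,\qquad M=2^{L+2},\qquad J=\lceil M/\eps\rceil,\qquad q_*=2^JM .
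\]
Let $d\ge128q_*^2/\eps$ be a multiple of $4$, and let $n\ge1+4d/\eps$ be a multiple of $d$.

Take a set $\Gamma$ of $(2^{L+1}-1)q_*$ \emph{classes}. A \emph{label} is a subset of $\Gamma$ of size $(L+1)q_*$. There are $n$ \emph{tags} of each label, and $N$ denotes the total number of tags. There are also $N/d$ \emph{hubs}. The tags and the hubs form the set $\cR$ of \emph{roles}.

A \emph{file} consists of one tag of each label, one hub, and one \emph{port} $p\in[d]$. All such combinations are files. A \emph{slot} is a triple $(f,\gamma,v)$, where $f$ is a file, $\gamma\in\Gamma$ and $v\in V$. Let $\Theta$ be the set of slots, and put $m=|\Theta|$.

Role $w$ \emph{sees} a set $S_w$ of slots. A hub sees all slots of the files that contain it. A tag sees those slots of the files containing it whose class lies in its label.

\subsection{A random test}

Consider the complete binary tree of depth $L$. Make the following choices uniformly and independently.
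\begin{itemize}
\item Choose a hub $c$ and an ordering $p_1,\ldots,p_d$ of the ports. For every label $s$, choose an ordering $a_{s,0},\ldots,a_{s,n-1}$ of its tags.
\item Partition $\Gamma$ into ordered \emph{pools} of size $q_*$, one for each vertex of the tree.
\item Choose $l\in\{0,\ldots,L-1\}$, $q\in\{M,2M,4M,\ldots,2^{J-1}M\}$, $\beta\in\{d/4+1,\ldots,d/2\}$ and $\lambda\in[n-1]$.
\item Choose an entry $(v,I)$ of $\cL$.
\end{itemize}
The union of the pools on the path from the root to a leaf is a label $s$. We call $a_{s,0}$ the tag of this leaf. Let $u$ be the leftmost vertex of depth $l$, with left child $u_1$ and right child $u_2$. Let $T_0,T_1,T_2$ be the first $q$ classes in the pools of the root, $u_1$ and $u_2$, respectively. Thus the labels of the leaves below $u_1$ contain $T_0\cup T_1$ and avoid $T_2$, and symmetrically for $u_2$.

Let $f_p$ be the file with tags $(a_{s,0})_s$, hub $c$ and port $p$. For $j\in\{0,1,2\}$ and $A\subseteq V$, define
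\begin{align*}
Q_j&=\{p_{\beta+jq+1},\ldots,p_{\beta+(j+1)q}\}, & O_j&=\{f_p:p\in Q_j\}\times T_j\times V,\\
A_j&=\{f_{p_1}\}\times T_j\times A, & \hat A_j&=A_j\cup O_j .
\end{align*}
Let $B$ consist of all slots of the files with hub $c$, port among $p_1,\ldots,p_\beta$, and all tags of the form $a_{s,j}$ with $1\le j\le\lambda$.

The \emph{test} is the tuple $(a,c,Q,\theta,I,Z)$. Here $a$ is the tag of the leftmost leaf, $Q=Q_0$, $\theta=(f_{p_1},\gamma,v)$ for the first class $\gamma$ of $T_0$, and $Z=B\cup\hat I_0\cup\{\theta\}$. Observe that
\begin{equation}
\text{every slot of $Z$ whose file contains $a$ lies in $S_a$.}
\label{eq:visible}
\end{equation}

\begin{lemma}
\label{lem:block}
Let $\omega$, $x=(x_\theta)_{\theta\in\Theta}$, $\Xi$ and $W_w$, $w\in\cR$, be random variables with finite ranges, such that the coordinates of $x$ are independent given $\omega$. Condition all information quantities on $\omega$, and assume that
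\begin{align}
\sI(x;\Xi)&\le1,\label{eq:c1}\\
\sum_{w\in\cR}\sH(W_w\mid x_{S_w},\Xi)-\sH\bigl((W_w)_{w\in\cR}\mid x,\Xi\bigr)&\le\eps,\label{eq:c2}\\
\sum_{w\in\cR}\sI(x;W_w\mid\Xi)&\le3N.\label{eq:c3}
\end{align}
Then, on average over the test,
\[
\sI(x_\theta;\Xi,W_a,W_c\mid x_{\Theta\setminus Z})\le17\cdot518^{-k}+c_0k\eps,
\]
where $c_0$ is an absolute constant.
\end{lemma}

Condition~\eqref{eq:c2} says that, given $x$ and $\Xi$, the observations $W_w$ are nearly independent, and each depends essentially only on $x_{S_w}$ and $\Xi$. The lemma is proved in the appendix.

\section{Extension by one round}
\label{sec:step}

Given $\eta$, choose $k$ with $54(517/518)^k\le\eta$, and then $\eps$ with $(c_0k+1)\eps\le518^{-k}$. This fixes the block of Section~\ref{sec:block}. Choose $\delta\in(0,1/2)$ with $12N\le\eps\ln(1/(2\delta))$, and put
\[
\eta'=\delta^{|\cR|}/(2m).
\]
Let $\cI$ be an instance as in the hypothesis of Theorem~\ref{thm:step}.

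\subsection{The network}

Take a large prime $P$, and identify the roles with distinct elements of $\zz_P$. A \emph{site} is an element of $\cR\times\zz_P$. There is one \emph{block} for every $z=(z_0,z_1)\in\zz_P^2$, and it contains the sites $w(z)=(w,z_0+wz_1)$, $w\in\cR$. Each site lies in $P$ blocks, and two sites lie in at most one common block.

Repeat the list of $\cI$ until its length $\mu$ satisfies
\begin{equation}
P^2m\tau\le NP\mu\le2P^2m\tau .
\label{eq:balance}
\end{equation}
This is possible for large $P$. Let $\ell_1,\ldots,\ell_\mu$ be the resulting list, and let $\pi(i)$ be the packet requested by $\ell_i$. Put
\[
\cN(i)=\bigl\{i'\in[\mu]\setminus\{i\}:\ \pi(i')\in\cP_{\ell_i}\cup\{\pi(i)\}\bigr\}.
\]

The new instance $\cI'$ has a packet $x_{z,\theta,i}$ for every block $z$, slot $\theta$ and \emph{copy} $i\in[\mu]$. File $f$ of block $z$ \emph{touches} the sites $w(z)$ of its tags and its hub. For a block $z$, a tag $a$, a hub $c$ and $Q\subseteq[d]$, let $\cD(z,a,c,Q)$ be the symmetric difference of two sets of files, taken from all blocks: the files that touch $a(z)$, and the files that touch $c(z)$ and have their port in $Q$.

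There are three kinds of nodes.
\begin{itemize}
\item There is a \emph{sender} for each $(z,a,c,Q,i)$. Consider a slot of a file in $\cD(z,a,c,Q)$. If the file touches $a(z)$ and the class of the slot is outside the label of $a$, the sender holds the copies $\cN(i)$ of this slot. Otherwise it holds copy $i$. It holds nothing else and requests nothing.
\item There is a \emph{receiver} for each block $z$, copy $i$ and test $(a,c,Q,\theta,I,Z)$. Let $f$ be the file of $\theta$. The receiver holds the packets of the sender $(z,a,c,Q,i)$, except those in the slots $\{\theta\}\cup(\{f\}\times\Gamma\times I)$ of block $z$. It requests $x_{z,\theta,i}$.
\item There is a \emph{helper} for each block $z$, slot $\theta$ and node $\ell$ of $\cI$. It holds the packets $x_{z,\theta,i}$ with $\pi(i)\in\cP_\ell$, and requests nothing.
\end{itemize}
Nodes of all three kinds may transmit. The list of $\cI'$ contains the receiver for every $z$, every $i$, and every outcome of the choices that define the test.

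In block $z$, the files underlying $B$ belong to neither of the two sets that define $\cD(z,a,c,Q)$, and the files underlying $O_0$ belong to both. Therefore
\begin{equation}
\text{a receiver holds no packet indexed by $\{z\}\times Z\times[\mu]$.}
\label{eq:blind}
\end{equation}

\subsection{A protocol with $r+2$ rounds}

\begin{lemma}
\label{lem:upper}
The instance $\cI'$ is solved over $\ff$ in $r+2$ rounds with at most $\tau'=3bNP\mu$ transmissions.
\end{lemma}
\begin{proof}
For each $(z,\theta)$, the helpers run the protocol for $\cI$, with packet $j$ set to $\sum_{i:\pi(i)=j}x_{z,\theta,i}$. These runs take place in parallel. They use $r+1$ rounds and at most $P^2m\tau\le NP\mu$ transmissions. A node that holds the copies $\cN(i)$ of a slot can decode as $\ell_i$ does, and then subtract the other terms of the decoded sum. Thus every sender and receiver of copy $i$ now knows copy $i$ of all the slots assigned to it.

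For a file $f$ of block $z$, put $y_{z,f,i}=\bigl(\sum_{\gamma\in\Gamma}x_{z,(f,\gamma,v),i}\bigr)_{v\in V}$. In the last round, some senders $(z,a,c,Q,i)$ broadcast the sum of $g(y_{z',f,i})$ over the files in $\cD(z,a,c,Q)$. For each $i$, we use one sender with $Q=\varnothing$ for each tag site, and one sender with $Q=\{p\}$ for each hub site and each port $p$. This takes $2bNP\mu$ transmissions. Since $\ff$ has characteristic two, the sum over any set $\cD(z,a,c,Q)$ is a sum of these messages.

Consider a receiver with $\theta=(f,\gamma,v)$. The file $f$ of block $z$ lies in its set $\cD(z,a,c,Q)$, and it can compute the terms of all the other files. It therefore obtains $g(y_{z,f,i})$. It knows $y_{z,f,i}$ outside $I\cup\{v\}$, so Lemma~\ref{lem:code} gives it coordinate $v$. Subtracting the classes other than $\gamma$ leaves $x_{z,\theta,i}$.
\end{proof}

\subsection{Protocols with $r+1$ rounds}

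Fix independent packets and a relaxed $(r+1)$-round protocol for $\cI'$. We may assume that its cost is positive. Choose the base of the logarithm so that the cost is
\[
\Lambda=NP\mu .
\]
List the messages as $\Pi=(Y_1,Y_2,\ldots)$, in the order of the rounds. Let $\Pi'$ consist of the first $r$ rounds.

The \emph{home} of a node is its block $z$. The \emph{ends} of a sender or a receiver are $a(z)$ and $c(z)$. To a helper we assign copy $1$, and two arbitrary distinct sites of its home as ends. For a set $U$ of sites, let $\st(U)$ index all packets of all blocks that meet $U$. Everything that a node holds or requests lies in the blocks through its ends.

Given $U$, a message \emph{belongs} to a site $s\notin U$ if one end of the node sending it is $s$ and the other end is in $U$. For a set $\cJ$ of sites disjoint from $U$, define
\[
\leak(\cJ,U)=\sum_j\sI\bigl(x_{\st(\cJ)};Y_j\mid Y_{<j},x_{\st(U)}\bigr),
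\]
where the sum is over the messages that belong to no site of $\cJ$.

\begin{lemma}
\label{lem:leak}
If $P$ is large enough in terms of $\eps$, $\delta$ and $N$, then there is $\alpha\in[\delta,1/2]$ with the following property. Choose a block $z$ uniformly, and put each site outside $z$ in $U$ independently with probability $1-\alpha$. Then, for every set of roles $\cR'\subseteq\cR$,
\[
\EE\,\leak\bigl(\{w(z):w\in\cR'\},U\bigr)\le\eps\mu .
\]
\end{lemma}

Choose $z$ and $U$ in this way, and choose $i\in[\mu]$ uniformly. For each role $w$, define the following.
\begin{itemize}
\item $E_{w,i}$ indexes copy $i$ of the slots $S_w$, in the blocks through $w(z)$ other than $z$.
\item $D_{w,i}$ indexes the copies $\cN(i)$ of the slots outside $S_w$, in the files that touch $w(z)$. It is empty if $w$ is a hub. Put $D_i=\bigcup_wD_{w,i}$.
\item $\Pi_{w,i}$ consists of the last-round messages that belong to $w(z)$ and are sent by nodes of copy $i$.
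\end{itemize}
We apply Lemma~\ref{lem:block} to copy $i$ of block $z$, with
\begin{equation}
\omega=(z,U,i,x_{\st(U)}),\qquad x_\theta=x_{z,\theta,i},\qquad
\Xi=(x_{D_i},\Pi'),\qquad W_w=(x_{E_{w,i}},\Pi_{w,i}).
\label{eq:system}
\end{equation}

\begin{lemma}
\label{lem:reduce}
The variables~\eqref{eq:system} satisfy~\eqref{eq:c1}--\eqref{eq:c3}. Moreover, for each fixed test, the corresponding receivers $\ell$ satisfy, on average over $z$ and $i$,
\begin{equation}
\sI(x_{\cT_\ell};\Pi\mid x_{\cP_\ell})\le\sI(x_\theta;\Xi,W_a,W_c\mid x_{\Theta\setminus Z},\omega)+\eps .
\label{eq:transfer}
\end{equation}
\end{lemma}

Both lemmas are proved in the appendix. The hardness of $\cI$ is used only for~\eqref{eq:c1}.

\begin{proof}[Proof of Theorem~\ref{thm:step}]
By Lemmas~\ref{lem:block} and~\ref{lem:reduce}, the average information obtained by a listed node of $\cI'$ is at most
\[
17\cdot518^{-k}+(c_0k+1)\eps\le18\cdot518^{-k}.
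\]
Hence $\cI'$ is $(r+1,\kappa')$-hard with $\kappa'=18\cdot518^{-k}/(NP\mu)$. By Lemma~\ref{lem:upper}, $\kappa'\tau'=54(517/518)^k\le\eta$.
\end{proof}

\section{Concluding remarks}

The construction uses several nested exponentials for each round, so the factor $K$ grows very slowly with the size of the network. We do not know whether the gap between $r$ and $r+1$ rounds can be polynomial in this size for every $r$. Theorem~\ref{thm:main} also does not decide whether an unlimited number of rounds, with long packets, always comes within a constant factor of a central server.

\section{Appendix}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Apply Theorem~\ref{thm:main} for $j=r,r-1,\ldots,1$, in this order. We obtain instances $\cI_j$ with $n_j$ packets, which are solved with at most $t_j$ transmissions in $j+1$ rounds and need $K_jt_j$ transmissions in $j$ rounds. Choose
\[
K_j\ge K\Bigl(r+\sum_{j'>j}n_{j'}/t_{j'}\Bigr).
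\]
Let $T$ be a common multiple of the $t_j$. Replace each packet of $\cI_j$ by $T/t_j$ packets, and take the disjoint union of the resulting instances.

Fixing the packets of all the other parts shows that $\tau_j\ge K_jT$. With $j+1$ rounds, use the short protocols for $\cI_1,\ldots,\cI_j$, and send the remaining requested packets uncoded. This takes at most $jT+\sum_{j'>j}n_{j'}T/t_{j'}\le K_jT/K$ transmissions. Finally, $\tau_{j+1}\ge1$, because some packet is requested.
\end{proof}

\medskip
\begin{proof}[Proof of Lemma~\ref{lem:code}]
We first treat $k=1$. Let $\xi_1,\xi_2$ be independent uniform bits, $\xi_3=\xi_1\vee\xi_2$ and $\xi_4=\xi_1\wedge\xi_2$. For $S\subseteq[4]$, put $h(S)=256\,\sH(\xi_S)$, in bits. The entropies of $\xi_3$ and $\xi_4$ are $2-\frac34\log_23$. The pair $(\xi_1,\xi_2)$ and all the triples have entropy $2$, and the other pairs have entropy $3/2$. Hence
\begin{equation}
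\Ing_h(\{3\},\{4\};\{1\},\{2\})=-256\bigl(\tfrac52-\tfrac32\log_23\bigr)<-31 .
\label{eq:violate}
\end{equation}
Let $V=[4]\times[257]$ and $V_S=S\times[257]$. A \emph{step} is a pair $(S,i)$ with $i\notin S$. It has one receiver for each integer $j$ with $h(\{i\}\mid S)<j\le256$. This receiver knows $V_S\cup(\{i\}\times[j])$ and wants $(i,j+1)$.

\emph{1) The code.} Let $\cX$ be the set of quadruples of words in $\{0,1\}^{256t}$ whose joint type is the law of $\xi$. By the usual bounds on type classes, $|\cX|\ge2^{512t}/(256t+1)^4$. Also, once the words indexed by $S$ are fixed, word $i$ has at most $2^{t\,h(\{i\}\mid S)}$ possible values.

For each $i$, map word $i$ into $\ff^{257}$ by a uniformly random function. Call a quadruple \emph{bad} if, for some step $(S,i)$, the image of another possible value of word $i$ agrees with the true image in the first $\lfloor h(\{i\}\mid S)\rfloor+1$ symbols. By the union bound, the probability of this event tends to zero as $t\to\infty$. For large $t$, we can therefore fix maps for which at least half of $\cX$ is not bad. Let $\cX'\subseteq\ff^V$ be the image of these quadruples.

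By the steps with $S=\varnothing$, the coordinates $V_S$ of a member of $\cX'$ determine the words indexed by $S$. Thus $|\cX'|\ge|\cX|/2$, and every receiver can decode its coordinate of a member of $\cX'$. The same holds for any known translate of $\cX'$. A random choice shows that $\ff^V$ is covered by $O(t\,2^{1028t}/|\cX'|)$ translates, which is at most $2^{517t}$ for large $t$. Let $g(y)$ name a translate that contains $y$. (This covering argument is standard; see~\cite{Mazumdar}.)

\emph{2) The list.} For each of the sets $S=34,13,14,23,24$, take a chain of steps from $\varnothing$ to $S$. For each of $S=3,4,12,134,234$, take a chain of steps from $S$ to $[4]$. Let $\cL$ consist of the receivers of these $20$ steps, with repetitions. A step has at least $256-h(\{i\}\mid S)$ receivers, so~\eqref{eq:violate} gives
\[
|\cL|\ge20\cdot256-5\cdot512+31>5\cdot518 .
\]
Within one step, the values $\rho(\{v\}\mid I)$ telescope, and their sum is at most $\rho(V\setminus V_S)-\rho(V\setminus V_{S\cup\{i\}})$. The sum over $\cL$ is therefore at most
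\[
5\rho(V)-\Ing_\rho(V_{\{1\}},V_{\{2\}};V_{\{3\}},V_{\{4\}})\le5\rho(V)+\zeta .
\]
This proves the lemma for $k=1$.

\emph{3) Products.} Let $(V,\cL,g)$ and $(V',\cL',g')$ be the objects for $1$ and for $k$. Following~\cite{BKL}, take the set $V\times V'$. For each $(v,I)$ in $\cL$ and $(v',I')$ in $\cL'$, take the receiver
\[
\bigl((v,v'),\ (I\times V')\cup(\{v\}\times I')\bigr).
\]
Apply $g'$ to each row $\{v\}\times V'$, and apply $g$ to each of the $517^k$ columns of the result. A receiver first recovers the value of $g'$ on its row, and then its own symbol.

The polymatroids $A\mapsto\rho(\{v\}\times A\mid I\times V')$ on $V'$ and $A\mapsto\rho(A\times V')$ on $V$ inherit the bound $\Ing\ge-\zeta$. By the first, the average over $\cL'$ is at most $518^{-k}\rho(\{v\}\times V'\mid I\times V')+k\zeta$. By the second, the average of this over $\cL$ is at most $518^{-k-1}\rho(V\times V')+(k+1)\zeta$.
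\end{proof}

\medskip
\begin{proof}[Proof of Lemma~\ref{lem:block}]
All quantities below are averaged over the choices that define the test. We write $\approx$ and $\lesssim$ for relations that hold up to an absolute constant times $\eps$.

Put $W_0=(\Xi,W_c)$. The hub is uniform among $N/d$ hubs, so $\sI(x;W_0)\le1+3d\le4d$. For a tree vertex $u'$, let $W_{u'}$ be the tuple of the variables $W_w$ over the tags $w$ of the leaves below $u'$. By~\eqref{eq:c2} and subadditivity applied to the remaining roles,
\begin{equation}
\sH(W_{u'}\mid W_0,x)\ge\sum_{w\text{ below }u'}\sH(W_w\mid x_{S_w},\Xi)-\eps .
\label{eq:indep}
\end{equation}
The tag of each leaf is uniform among the $N$ tags. So~\eqref{eq:indep} and~\eqref{eq:c3} give
\begin{equation}
\sI(x;W_{u'}\mid W_0)\le3\cdot2^L+\eps\le M .
\label{eq:M}
\end{equation}

Let $X$ range over the unions of the sets $O_j$ and of sets $A_j$ with fixed $A\subseteq V$. Define
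\[
\varphi(X)=\langle W_0;X\cup B\rangle,\qquad
\psi_{u'}(X)=\langle (W_0,W_{u'});X\cup B\rangle .
\]
Both functions are nondecreasing and submodular. Their difference is
\begin{equation}
\nu_{u'}(X)=\psi_{u'}(X)-\varphi(X)=\sH(W_{u'}\mid W_0,x_{\overline{X\cup B}})-\sH(W_{u'}\mid W_0,x).
\label{eq:nu}
\end{equation}
Abbreviate $\psi=\psi_u$, $\nu=\nu_u$ and $\nu_j=\nu_{u_j}$. The functions $\nu_j$ are nonnegative and nondecreasing. So are the functions $\nu-\nu_j$, which have the form~\eqref{eq:nu} with $W_{u_j}$ added to the conditioning. The tags below $u_1$ see no slot of $\hat V_2\cup B$, and those below $u_2$ see no slot of $\hat V_1\cup B$. Hence~\eqref{eq:indep} gives
\begin{equation}
\nu_1(\hat V_2)\le\eps,\qquad\nu_2(\hat V_1)\le\eps,\qquad\nu\le\nu_1+\nu_2+\eps .
\label{eq:local}
\end{equation}

\emph{1) The function $\varphi$ is nearly modular.}
Let $B^+(y)$ consist of the slots of the files with hub $c$, port among $p_1,\ldots,p_y$, and all tags of the form $a_{s,j}$ with $0\le j\le\lambda$. Define $\varphi^+$ like $\varphi$, with $B^+(\beta)$ in place of $B$. The set $B^+(\beta)$ has the law that $B$ would have with $\lambda+1$ in place of $\lambda$. Telescoping over $\lambda$ gives
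\begin{equation}
0\le\varphi^+(X)-\varphi(X)\le\varphi^+(\varnothing)-\varphi(\varnothing)\le\frac{4d}{n-1}\le\eps .
\label{eq:plus}
\end{equation}
The sets $A_j$ lie in $B^+(\beta)$, so they do not affect $\varphi^+$.

Put $\sigma(y)=\langle W_0;B^+(y)\rangle$. This function is nondecreasing, with $\sigma(0)=0$ and $\sigma(d)\le4d$. It is concave, by submodularity and the symmetry of the ports. Hence $\sigma(y+1)-\sigma(y)\le16$ for $y\ge d/4$.

Let $X$ be a union of sets $O_{j'}$ with $j'\ne j$. The difference $\varphi^+(O_j\mid\varnothing)-\varphi^+(O_j\mid X)$ is nonnegative and symmetric in $O_j$ and $X$, and it does not decrease when either set grows. Enlarge $O_j$ to all slots of $B^+(d)$ with port in $Q_j$. Enlarge $X$ in the same way for the other two port sets. For fixed $q$, the difference is then at most
\[
\EE_\beta\bigl[(\sigma(\beta+q)-\sigma(\beta))-(\sigma(\beta+3q)-\sigma(\beta+2q))\bigr]\le\frac{2q\cdot16q}{d/4}\le\eps,
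\]
by telescoping over $\beta$. We conclude that
\[
\varphi(X)\approx\varphi^+(\varnothing)+\sum_{j:\,O_j\subseteq X}\varphi^+(O_j\mid\varnothing).
\]
Consequently $\nu,\nu_1,\nu_2$ are submodular up to $O(\eps)$, and $\psi(A_0\mid X)\approx\nu(A_0\mid X)$.

\emph{2) A bound at the root.}
We claim that
\begin{equation}
\psi_{\mathrm{root}}(V_0\mid O_0)\le17 .
\label{eq:17}
\end{equation}
Fix $q$. Let $B^-$ be $B$ without the files of port $p_1$. Replacing $B$ by $B^-$ can only increase the left-hand side. After this replacement, the $q+1$ ports in $Q_0\cup\{p_1\}$ play symmetric roles. By submodularity, $q+1$ times the left-hand side is at most
\[
\langle (W_0,W_{\mathrm{root}});\hat V_0\cup B^-\rangle-\langle (W_0,W_{\mathrm{root}});B^-\rangle
\le M+\langle W_0;\hat V_0\cup B^-\rangle-\langle W_0;B^-\rangle,
\]
where we used~\eqref{eq:M}. We have $\hat V_0\cup B^-\subseteq B^+(\beta+q)$. The argument for~\eqref{eq:plus} gives $\langle W_0;B^-\rangle\ge\EE\,\sigma(\beta-1)-\eps$. The last display is therefore at most $M+\eps+16(q+1)\le17(q+1)$, which proves~\eqref{eq:17}.

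\emph{3) One child is nearly as informative as both.}
Fix $A\subseteq V$. By~\eqref{eq:marginal}, the quantity $\psi_{u'}(V_0\mid\hat A_0)$ does not increase as $u'$ moves down the leftmost path. By~\eqref{eq:17} and submodularity, it lies in $[0,17]$. It has the same average for two siblings, since exchanging their subtrees preserves the law of the pools. Telescoping over $l$, and using $17/L\le\eps$, we obtain
\begin{equation}
\nu(V_0\mid\hat A_0)\approx\nu_1(V_0\mid\hat A_0)\approx\nu_2(V_0\mid\hat A_0).
\label{eq:child}
\end{equation}

\emph{4) The sets $\hat A_0$ and $\hat A_1$ are interchangeable in $\nu_1$.}
Condition on $l$, on the union of the pools on the path from the root to $u_1$, and on all the other pools. This fixes the labels of the leaves below $u_1$. The pair $(T_0,T_1)$ is still a uniform pair of disjoint $q$-subsets of that union. Likewise, given $p_1,\ldots,p_\beta$, the pair $(Q_0,Q_1)$ is a uniform pair of disjoint $q$-subsets of the remaining ports.

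It follows that $\nu_1(\hat A_0)=\nu_1(\hat A_1)$. Moreover, $\hat A_0\cup\hat A_1$ is contained in the set formed like $\hat A_0$ from $T_0\cup T_1$ and $Q_0\cup Q_1$. That set has the law of $\hat A_0$ with $2q$ in place of $q$, which is well defined because $2q\le q_*$. Telescoping over the $J$ values of $q$, and using~\eqref{eq:M}, we get $\nu_1(\hat A_1\mid\hat A_0)\le M/J\le\eps$. The same argument applies to $u_2$.

Together with~\eqref{eq:local} and approximate submodularity, this gives two rules. Each changes the value of $\nu_1$ by $O(\eps)$.
\begin{itemize}
\item A subset of $\hat V_2$ may be added to the argument.
\item If the argument contains one of $\hat A_0$ and $\hat A_1$, the other may be added.
\end{itemize}
The same rules hold for $\nu_2$, with the indices $1$ and $2$ exchanged.

\emph{5) The Ingleton inequality.}
Define a polymatroid on $V$ by $\rho(C)=\psi(C_0\mid O_0)$. By~\eqref{eq:marginal} and~\eqref{eq:17}, $\rho(V)\le17$. Fix $A,A'\subseteq V$, and put
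\[
G=\hat A_1\cup\hat A'_2,\qquad\rho'(C)=\psi(C_0\mid O_0\cup G),\qquad\Delta=\rho-\rho' .
\]
Then $\rho'$ is a polymatroid, and $\Delta(C)=\psi(G\mid O_0)-\psi(G\mid\hat C_0)$ is nondecreasing in $C$.

The monotonicity of $\nu-\nu_1$, the two rules, and~\eqref{eq:child} give
\[
\rho'(V\mid A)\approx\nu(V_0\mid\hat A_0\cup G)\ge\nu_1(V_0\mid\hat A_0\cup G)\approx\nu_1(V_0\mid\hat A_0)\approx\rho(V\mid A).
\]
Thus $\Delta(A)\approx\Delta(V)$. Using $\nu_2$ in the same way, $\Delta(A')\approx\Delta(V)$. Each of the five positive terms of $\Ing_\Delta(A,A';C,C')$ has an argument that contains $A$ or $A'$. Each of the five subtracted terms is at most $\Delta(V)$. Hence $\Ing_\Delta\gtrsim0$.

We turn to $\rho'$. By~\eqref{eq:local} and the rules,
\[
\nu(\hat A_0\cup G)\lesssim\nu_1(\hat A_0\cup G)+\nu_2(\hat A_0\cup G)\approx\nu_1(\hat A_1)+\nu_2(\hat A_0\cup\hat A'_0).
\]
Since $\nu_2$ and $\nu-\nu_2$ are nondecreasing, $\nu\ge\nu_1$ and $\nu_2(\hat A_1)\le\eps$, we also have
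\[
\nu(O_0\cup G)\ge\nu_2(\hat A'_2)+(\nu-\nu_2)(\hat A_1)\gtrsim\nu_2(\hat A'_0)+\nu_1(\hat A_1).
\]
Subtracting these two estimates,
\[
\rho'(A)\lesssim\nu_2(A_0\mid\hat A'_0)\approx\nu_2(A_0\mid\hat A'_0\cup G)\le\nu(A_0\mid\hat A'_0\cup G)\approx\rho'(A\mid A').
\]
By~\eqref{eq:weak}, $\Ing_{\rho'}(A,A';C,C')\gtrsim0$. Since $\rho=\rho'+\Delta$, we have $\Ing_\rho\ge-c_0\eps$ for all quadruples, with an absolute constant $c_0$.

\emph{6) Conclusion.}
Fix the entry $(v,I)$. We have $\theta\in\{v\}_0$, and $W_a$ is a part of $W_u$. So~\eqref{eq:marginal} gives
\[
\sI(x_\theta;\Xi,W_a,W_c\mid x_{\Theta\setminus Z})\le\rho(\{v\}\mid I).
\]
Average over $\cL$ and apply Lemma~\ref{lem:code}.
\end{proof}

\medskip
\begin{proof}[Proof of Lemma~\ref{lem:leak}]
\emph{1) A single site.}
Let $U_\alpha$ contain each site independently with probability $1-\alpha$. Put
\[
\Phi(\alpha)=\EE\,\sH(\Pi\mid x_{\st(U_\alpha)}),\qquad
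\Psi(\alpha)=\sum_s\EE\,\leak(\{s\},U_\alpha\setminus\{s\}).
\]
Let $\Omega(\alpha)$ be defined like $\Psi(\alpha)$, but with the inner sum taken over the messages that do belong to $s$. The function $\Phi$ is a polynomial. Differentiating it site by site gives
\[
\Phi'(\alpha)=\sum_s\EE\,\sI\bigl(x_{\st(\{s\})};\Pi\mid x_{\st(U_\alpha\setminus\{s\})}\bigr)=\Omega(\alpha)+\Psi(\alpha).
\]

Now expand $\Phi$ by the chain rule over the messages. A message with both ends in $U_\alpha$ contributes zero. A message that belongs to $s$ is determined by $Y_{<j}$, $x_{\st(U_\alpha)}$ and $x_{\st(\{s\})}$, so its conditional entropy equals its term in $\Omega$. The messages with no end in $U_\alpha$ contribute at most $\alpha^2\Lambda$. Thus $\Phi\le\alpha\Omega+\alpha^2\Lambda$, and so
\[
(\Phi/\alpha)'\ge\Psi/\alpha-\Lambda .
\]
Since $0\le\Phi\le\Lambda$, integration gives $\int_\delta^{1/2}\Psi(\alpha)\,d\alpha/\alpha\le3\Lambda$. Hence some $\alpha\in[\delta,1/2]$ satisfies
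\[
\Psi(\alpha)\le\frac{3NP\mu}{\ln(1/(2\delta))}\le\frac{\eps P\mu}{4}.
\]

\emph{2) Several sites of one block.}
Order $\cR'$, and let $s_1,s_2,\ldots$ be the corresponding sites of $z$. Put $U_j=U\cup\{s_1,\ldots,s_{j-1}\}$. A node whose home is not $z$ has at most one end in $z$. Its messages therefore belong to $s_j$ with respect to $U_j$ exactly when they do so with respect to $U$. The nodes with home $z$ send messages of expected total length $\Lambda/P^2$. By the chain rule, the expectation in the lemma is at most
\[
\Lambda/P^2+\sum_j\EE\,\leak(\{s_j\},U_j).
\]

Fix $j$. We compare the law of $(s_j,U_j)$ with that of $(s,U_\alpha\setminus\{s\})$, where $s$ is a uniform site of the same role. For a block through $s$, consider the event that its sites in $U_\alpha\setminus\{s\}$ are exactly those with the roles of $s_1,\ldots,s_{j-1}$. These $P$ events are independent, and they have a common probability $\chi\ge\delta^{|\cR|}$.

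The first law is obtained from the second by conditioning on a uniformly chosen one of these events. Its density is therefore the fraction of the events that occur, divided by $\chi$. The density is at most $1/\chi$. By Hoeffding's inequality, it exceeds $2$ with probability at most $e^{-2P\chi^2}$. Every leak is at most $\Lambda$. Summing over $j$, we obtain the bound
\[
\frac{\Lambda}{P^2}+\frac{2\Psi(\alpha)}{P}+|\cR|\,\Lambda\,\delta^{-|\cR|}\exp\bigl(-2P\delta^{2|\cR|}\bigr).
\]
The middle term is at most $\eps\mu/2$. Since $\Lambda=NP\mu$, the other two terms sum to at most $\eps\mu/2$ for large $P$.
\end{proof}

\medskip
\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Write $x^i$ for copy $i$ of block $z$. No packet of block $z$ lies in $\st(U)$, and conditioning on $x_{\st(U)}$ leaves all the packets independent.

\emph{1) Condition~\eqref{eq:c1}.}
Fix any set $U'$ of sites and any value of $x_{\st(U')}$. Regard the tuple of all packets of $\cI'$ in the copies $\pi^{-1}(j)$ as packet $j$ of $\cI$. These tuples are independent.

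In a relaxed protocol for $\cI$, node $\ell_i$ can simulate all senders and receivers of copy $i$, and node $\ell$ can simulate the helpers made from it. Thus $\Pi'$ is the transcript of a relaxed $r$-round protocol for $\cI$, of cost at most $\Lambda$.

Let $X_{\cN(i)}$ denote all packets in the copies $\cN(i)$. The hardness of $\cI$, the chain rule, and superadditivity over the blocks give
\[
\EE_i\sum_{z'}\sI\bigl((x_{z',\theta,i})_{\theta\in\Theta};\Pi'\mid X_{\cN(i)},x_{\st(U')}\bigr)\le\kappa\Lambda .
\]
Let $U'$ contain each site independently with probability $1-\alpha$, and keep only the terms in which $z'$ does not meet $U'$. This event has probability $\alpha^{|\cR|}$. Conditioned on it, $U'$ has the law of $U$ given $z=z'$. Since $x_{D_i}$ is a part of $X_{\cN(i)}$, we obtain from~\eqref{eq:balance}
\[
\sI(x^i;\Xi\mid\omega)\le\frac{\kappa\Lambda}{P^2\alpha^{|\cR|}}\le\frac{2m\kappa\tau}{\delta^{|\cR|}}\le1 .
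\]

\emph{2) Conditions~\eqref{eq:c2} and~\eqref{eq:c3}.}
For the rest of the proof, fix $z$ and $U$, and condition on $x_{\st(U)}$. We average over them at the end of each argument. Say that a message has \emph{type} $(w,i)$ if it belongs to $w(z)$ and is sent by a node of copy $i$. The other end of such a node is in $U$, so all the blocks through that end, including the home of the node, are known. By the construction,
\begin{equation}
\text{a message of type $(w,i)$ is a function of the earlier rounds, $x_{E_{w,i}}$, $x^i_{S_w}$ and $x_{D_{w,i}}$.}
\label{eq:function}
\end{equation}

The sets $E_{w,i}$ are pairwise disjoint, because a block other than $z$ contains at most one site of $z$. Put $E_i=\bigcup_wE_{w,i}$ and $E=\bigcup_iE_i$. Let $F=\st(\cJ)\setminus E$, where $\cJ$ is the set of all sites of $z$. Then $F$ contains block $z$ and all the sets $D_i$.

Let $o_{w,i}$ be the sum of $\sH(Y_j\mid Y_{<j},x_F)$ over the messages of type $(w,i)$ in $\Pi'$. The chain rule and~\eqref{eq:function} give
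\begin{equation}
\sI(x_{E_{w,i}};\Pi'\mid x^i_{S_w},x_{D_i})\ge o_{w,i}.
\label{eq:low}
\end{equation}
On the other hand, monotonicity in the conditioning, superadditivity and the chain rule give
\begin{equation}
\sum_i\sI(x_{E_i};\Pi'\mid x^i,x_{D_i})\le\sI(x_E;\Pi'\mid x_F)\le\sum_{w,i}o_{w,i}+\leak(\cJ,U).
\label{eq:up}
\end{equation}

By~\eqref{eq:function}, the messages $\Pi_{w,i}$ may be omitted from the entropies in~\eqref{eq:c2}. Since the packets are independent, the left-hand side of~\eqref{eq:c2} for a given $i$ equals
\[
\sI(x_{E_i};\Pi'\mid x^i,x_{D_i})-\sum_w\sI(x_{E_{w,i}};\Pi'\mid x^i_{S_w},x_{D_i}).
\]
By~\eqref{eq:low}, \eqref{eq:up} and Lemma~\ref{lem:leak}, its average is at most $\eps$.

Next, $\sI(x^i;W_w\mid\Xi)$ is at most $\sI(x_{E_{w,i}};\Pi'\mid x^i,x_{D_i})$ plus the length of $\Pi_{w,i}$. Sum over $w$ and $i$, and apply superadditivity and~\eqref{eq:up}. The result is at most $\leak(\cJ,U)$ plus the total length of the messages sent by nodes with an end in $z$. The expectation of this length is at most $2\Lambda/P=2N\mu$. Dividing by $\mu$ gives~\eqref{eq:c3}.

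\emph{3) Inequality~\eqref{eq:transfer}.}
Fix a test. Put $\cJ'=\{a(z),c(z)\}$ and
\[
R=\st(\cJ')\setminus(\{z\}\times Z\times[\mu]).
\]
By~\eqref{eq:blind}, the packets held by the receiver of copy $i$ lie in $R$. The information that it obtains is therefore at most $\sI(x^i_\theta;x_R,\Pi)$.

By~\eqref{eq:visible}, $D_{a,i}\subseteq R$. Hence
\[
\Upsilon_i=\bigl(x_{E_{a,i}},\,x_{E_{c,i}},\,x_{D_{a,i}},\,x^i_{\Theta\setminus Z},\,\Pi',\,\Pi_{a,i},\,\Pi_{c,i}\bigr)
\]
is a function of $(x_R,\Pi)$. Let $o_i$ be the sum of $\sH(Y_j\mid Y_{<j},x_R)$ over all messages of types $(a,i)$ and $(c,i)$, including those of the last round.

Expand $\sI(x^i_Z;\Upsilon_i)$ by the chain rule, taking the packets first and then the messages in their order. By~\eqref{eq:function}, each message of these two types contributes its full conditional entropy. This is at least its term in $o_i$, so $\sI(x^i_Z;\Upsilon_i)\ge o_i$. Also,
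\[
\sum_i\sI(x^i_Z;x_R,\Pi)\le\sI\bigl((x^i_Z)_{i\in[\mu]};\Pi\mid x_R\bigr)\le\sum_io_i+\leak(\cJ',U).
\]
Subtracting and applying Lemma~\ref{lem:leak}, we find that $\sI(x^i_Z;x_R,\Pi\mid\Upsilon_i)$ is at most $\eps$ on average. Since $\theta\in Z$, on average
\[
\sI(x^i_\theta;x_R,\Pi)\le\sI(x^i_\theta;\Upsilon_i)+\eps .
\]
Finally, $\Upsilon_i$ is a function of $(\Xi,W_a,W_c,x^i_{\Theta\setminus Z})$, and $x^i_\theta$ is independent of $x^i_{\Theta\setminus Z}$. This gives~\eqref{eq:transfer}.
\end{proof}

\end{document}
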